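\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tp}{\mathtt{p}}
\newcommand{\rw}{\mathtt{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\old}{\texttt{BEF-RLSVI}\xspace}
\newcommand{\new}{\texttt{BEF-RLSVI+}\xspace}

\title{Bilinear Exponential Family of MDPs Revisited:\\ A Counterexample \& a Short Proof of the Corrected Regret Bound}
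\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\tO(\sqrt{d^3H^3K})$ regret bound stated by Ouhamma, Basu and Maillard for \old, where $d$ is the number of parameters, $H$ the horizon and $K$ the number of episodes. The theorem is false as stated: on a two-step MDP satisfying its hypotheses, the algorithm has linear regret almost surely. We change one ingredient, adding the norm of the Gaussian perturbation to the reward in place of its signed value. For this algorithm we prove the announced rate under the same model assumptions, with unknown rewards and without clipping. The proof takes about two pages. It a) obtains confidence sets from a likelihood ratio, b) handles unclipped values by one change of measure, and c) disposes of the learning error by linearity of expectation.
\end{abstract}

\section{Introduction}

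Randomized exploration lets a reinforcement learning (RL) agent plan in one perturbed model instead of optimizing over a confidence set. Ouhamma, Basu and Maillard~\cite{OBM} apply this idea to the bilinear exponential family (BEF) of MDPs. Their algorithm, \old, estimates transitions and rewards and then adds Gaussian noise to the reward parameter. Their main result \cite[Theorem~2]{OBM} is an explicit regret bound of order $\tO(\sqrt{d^3H^3K})$, asserted with probability $1-7\delta$.

\medskip\noindent\textbf{Episodic RL.} In episode $k\in[K]$ the agent sees a state $s_1^k$, chooses a deterministic, time-dependent Markov policy $\pi_k$, and follows it for $H$ steps. The transition kernel $P$ and the mean reward $\bar r:\mathcal S\times\mathcal A\to[0,1]$ are unknown. Let $V_h^\pi(s)\in[0,H]$ be the expected reward collected by $\pi$ from state $s$ at step $h$ onwards, with $V_{H+1}^\pi=0$, and let $\pi^\star$ be an optimal policy. The regret is
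\[
\cR(K)=\sum_{k=1}^K\Delta_k,\qquad \Delta_k=V_1^{\pi^\star}(s_1^k)-V_1^{\pi_k}(s_1^k).
\]

\noindent\textbf{Key Challenges.} \textit{The first challenge is that noise in the rewards must pay for errors in the transitions.} Signed noise may fail to do so. It can miss a direction that matters only to the dynamics, or cancel along a trajectory.

\textit{The second challenge is that the agent plans in the estimated model but learns in the true one.} Without clipping, a state that the true dynamics almost never visit can carry a very large perturbed reward. We therefore ask:
\begin{center}
Is there a \textbf{short proof} that unclipped reward perturbation achieves\\ $\tO(\sqrt{d^3H^3K})$ \textbf{frequentist regret} in the BEF of MDPs?
\end{center}

\noindent\textbf{Our Contributions.} The answer is yes, provided the perturbation is changed. We do \emph{not} prove the theorem of~\cite{OBM} for \old itself, because it is false.

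1. \textit{Counterexample:} \old can have linear regret at every noise level (Proposition~\ref{prop:counter}). Each of the two failures of signed noise described above does occur.

2. \textit{Algorithm:} \new keeps the estimators and the dynamic program of \old and makes the perturbation nonnegative. We take this device from the linear bandit algorithm of Kitamura, Liu and Szepesv\'ari~\cite{KLS}.

3. \textit{Analysis:} We prove the announced rate for \new with no additional assumption on the MDP (Theorem~\ref{thm:main}, Table~\ref{tab:comparison}). The proof uses no lemma of~\cite{OBM}. It dispenses with the Bregman duality, anti-concentration, independent copies of the noise and count of bad rounds used there. A few more lines give the same rate for \old whenever it is optimistic with constant probability (Appendix~\ref{app:conditional}).

\begin{table}[h]
\centering
\caption{Regret in the BEF of MDPs, up to logarithms and model constants.}\label{tab:comparison}
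\begin{tabular}{llll}
\toprule
Algorithm & Regret & Exploration & Rewards\\
\midrule
\texttt{Exp-UCRL}~\cite{CGM}, \texttt{SMRL}~\cite{Li} & $\sqrt{d^2H^4K}$ & optimistic planning & known\\
\old~\cite{OBM} & can be linear in $K$ & signed noise & unknown\\
\new (this work) & $\sqrt{d^3H^3K}$ & norm of the noise & unknown\\
\bottomrule
\end{tabular}
\end{table}

\section{Bilinear exponential family of MDPs}

\noindent\textbf{Bilinear exponential family.} The model is due to~\cite{CGM} for transitions and to~\cite{OBM} for rewards. The agent knows features $\varphi(s,a)\in\R^q$ and $\psi(s)\in\R^p$, a nonzero vector $B\in\R^p$, and linearly independent $p\times q$ matrices $A_1,\dots,A_d$. Put $M_\theta=\sum_j\theta_jA_j$ and $\bA=(\operatorname{tr}(A_jA_l^\top))_{j,l}\succ0$. With respect to fixed reference measures, the next state $s'$ and the reward $r$ have densities
\[
\exp\big(\psi(s')^\top M_{\theta^\tp}\varphi(s,a)-Z^\tp_{s,a}(\theta^\tp)\big)
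\quad\text{and}\quad
\exp\big(r\,B^\top M_{\theta^\rw}\varphi(s,a)-Z^\rw_{s,a}(\theta^\rw)\big),
\]
where $\theta^\tp,\theta^\rw\in\R^d$ are unknown. We write $P_\theta$ and $r_\theta$ for the kernel and the mean reward at parameter $\theta$. Thus $P=P_{\theta^\tp}$ and $\bar r=r_{\theta^\rw}$.

\medskip\noindent\textbf{One notation for both families.} Define
\[
X^\tp_{s,a}=\big[A_1\varphi(s,a),\dots,A_d\varphi(s,a)\big],\quad y^\tp=\psi(s'),\qquad
X^\rw_{s,a}=\frac{B^\top X^\tp_{s,a}}{\|B\|},\quad y^\rw=\|B\|\,r.
\]
For $i\in\{\tp,\rw\}$ the density at $\theta$ is $\exp((y^i)^\top X^i_{s,a}\theta-Z^i_{s,a}(\theta))$. Differentiating under the integral gives
\begin{equation}\label{eq:derivatives}
\nabla Z^i_{s,a}(\theta)=(X^i_{s,a})^\top\E^\theta_{s,a}[y^i],\qquad
\nabla^2Z^i_{s,a}(\theta)=(X^i_{s,a})^\top\operatorname{Cov}^\theta_{s,a}(y^i)\,X^i_{s,a}.
\end{equation}
Let $G^i_{s,a}=(X^i_{s,a})^\top X^i_{s,a}$. Then $G^\rw_{s,a}\preceq G^\tp_{s,a}$, and $G^\tp_{s,a}$ is the matrix $G_{s,a}$ of~\cite{OBM}. Throughout, $\|v\|_G^2=v^\top Gv$, and the norm of a matrix is its operator norm.

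\section{\new: algorithm design and frequentist regret bound}

\subsection{\new: algorithm design}

For $i\in\{\tp,\rw\}$, the penalized negative log-likelihood and the Gram matrix before episode $k$ are
\[
\cL^i_k(\theta)=\frac\eta2\|\theta\|_\bA^2+\sum\big(Z^i_{s,a}(\theta)-(y^i)^\top X^i_{s,a}\theta\big),\qquad
\bar G^i_k=\frac{\eta}{\alpha^i}\bA+\sum G^i_{s,a}.
\]
Both sums run over the $(k-1)H$ steps observed so far, and $\alpha^i$ comes from Assumption~\ref{ass} below. We form the block-diagonal matrices $X_{s,a}=\operatorname{diag}(X^\tp_{s,a},X^\rw_{s,a})$ and $\bar G_k=\operatorname{diag}(\bar G^\tp_k,\bar G^\rw_k)$.

\begin{algorithm}[h]
\caption{\new}
\begin{algorithmic}[1]
\STATE \textbf{Input:} penalty $\eta>0$, constants $\alpha^\tp,\alpha^\rw$, noise levels $x_1,\dots,x_K>0$
\FOR{$k=1,\dots,K$}
\STATE Observe $s_1^k$. Let $\hat\theta^i_k$ minimize $\cL^i_k$, and set $\hat P_k=P_{\hat\theta^\tp_k}$ and $\hat r_k=r_{\hat\theta^\rw_k}$
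\STATE Draw a fresh $z_k\sim\cN(0,I_{2d})$ and set $\xi_k=(\xi_k^\tp,\xi_k^\rw)=\sqrt{x_k}\,\bar G_k^{-1/2}z_k$
\STATE Set $\tilde r_k(s,a)=\hat r_k(s,a)+\|X_{s,a}\xi_k\|$ \label{line:perturb}
\STATE Compute by backward induction an optimal policy $\pi_k$ for $(\hat P_k,\tilde r_k)$, and play it
\ENDFOR
\end{algorithmic}
\end{algorithm}

\old is the same algorithm with Line~\ref{line:perturb} replaced by $\tilde r_k=r_{\tilde\theta}$, where $\tilde\theta=\hat\theta^\rw_k+\xi^\tp_k$. As in the regret analysis of~\cite{OBM}, planning is exact and measurable optimal policies are taken to exist. We make no claim about approximate planning.

\subsection{\new: regret upper-bound}

\begin{assumption}\label{ass}
For $i\in\{\tp,\rw\}$ there are $\alpha^i,\beta^i>0$ such that, for all $(s,a)$ and $\theta\in\R^d$, the normalizer $Z^i_{s,a}(\theta)$ is finite and $\alpha^iI\preceq\operatorname{Cov}^\theta_{s,a}(y^i)\preceq\beta^iI$.
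\end{assumption}

This is Assumption~1 of~\cite{OBM}, whose test vectors must be understood to have unit length. The notation table of~\cite{OBM} uses $\lambda_{\min}(BB^\top)$ instead of $\|B\|^2$ in the lower bound, which amounts to also requiring $p=1$. Our positive and negative results both cover either reading.

As in the original theorem, only the \emph{mean} reward is confined to $[0,1]$. Indeed, Assumption~\ref{ass} makes $r_\theta(s,a)$ unbounded in $\theta$ unless $X^\rw_{s,a}=0$, so bounded rewards would force zero regret.

\begin{theorem}[Regret bound]\label{thm:main}
Let $\delta\in(0,1]$. Suppose that Assumption~\ref{ass} holds and that
\begin{enumerate}
\item $\max_i\|\theta^i\|_\bA\le B_\bA$, and $\|\bA^{-1}G^\tp_{s,a}\|\le B_{\varphi,\bA}$ and $\bar r(s,a)\in[0,1]$ for all $(s,a)$;
\item $2c^2\le x_k\le\bar x$ for all $k\in[K]$.
\end{enumerate}
Then, with probability at least $1-4\delta$, \new satisfies
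\[
\cR(K)\le
\underbrace{2\kappa\sqrt{HK\Gamma}}_{\text{estimation and noise}}
+\underbrace{2\kappa HL\big(1+(1+D)\Gamma\big)}_{\text{absence of clipping}}
+\underbrace{H\sqrt{K\log(1/\delta)/2}}_{\text{fluctuations}},
\]
where
\begin{gather*}
\gamma^i=d\log\Big(1+\frac{\beta^iB_{\varphi,\bA}HK}{\eta}\Big),\qquad
\rho^i=\sqrt{\frac{\eta B_\bA^2+2\gamma^i+2\log(1/\delta)}{\alpha^i}},\qquad
D=\frac{\beta^\tp(\rho^\tp)^2}{2},\\
c=H\sqrt{D/2}+\frac{\beta^\rw\rho^\rw}{\|B\|},\qquad
\zeta=\sqrt{2d}+\sqrt{2\log K},\qquad \kappa=c+\zeta\sqrt{\bar x},\\
\Gamma=2\big(\gamma^\tp+\gamma^\rw+\log(1/\delta)\big),\qquad
L=\sqrt{\max\{\alpha^\tp,\alpha^\rw\}B_{\varphi,\bA}/\eta}.
\end{gather*}
In particular, $x_k=2c^2=\tO(dH^2)$ gives $\cR(K)=\tO(\sqrt{d^3H^3K})$ for every $K$.
\end{theorem}

Here $\tO$ hides logarithms and the constants $\alpha^i,\beta^i,\eta,\|B\|,B_\bA,B_{\varphi,\bA}$.

\medskip\noindent\textit{Comparison with the original statement.} Condition~1 is that of~\cite{OBM}. The noise threshold and the leading term have the same orders in $d,H,K$ as there, with different model constants. Our second term is $\tO(d^3H^2)$, against $\tO(d^{5/2}H^2)$ in the formula of~\cite{OBM}. The final rate absorbs this difference (Section~\ref{sec:combine}).

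\section{Algorithm design: why the perturbation must change}

\begin{proposition}[Linear regret of \old]\label{prop:counter}
Fix $\eta>0$. In each case below there is an MDP with $H=2$ and $d=3$, satisfying condition~1 of Theorem~\ref{thm:main} and Assumption~\ref{ass} with $\alpha^i=\beta^i=1$, on which \old has the stated regret for all positive noise levels $(x_k)$.
\begin{enumerate}
\item[(a)] With $p=2$ and $B_\bA=B_{\varphi,\bA}=1$: almost surely, $\cR(K)\ge K/3$ for all $K$.
\item[(b)] For each large enough $K$, with $p=1$, $B_\bA=\sqrt{10}$ and $B_{\varphi,\bA}=32\log K$: with probability at least $2/3$, $\cR(K)\ge K/2$.
\end{enumerate}
\end{proposition}

Take $\delta=1/14$ and the smallest noise level allowed in \cite[Theorem~2]{OBM}. For either set of constants, that theorem asserts $\cR(K)\le\sqrt K\operatorname{polylog}(K)$ with probability at least $1/2$. Each case therefore refutes it. Part~(b) is needed only for the stricter reading of Assumption~\ref{ass}, and is proved in Appendix~\ref{app:scalar}.

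\begin{proof}[Proof of (a)]
Let $\mathcal S=\R^2$, $\mathcal A=\{+,-,\star\}$, $\psi(s)=s$ and $B=(1,0)^\top$, with standard Gaussian reference measures. Then $s'\sim\cN(M_{\theta^\tp}\varphi,I_2)$ and $r\sim\cN(B^\top M_{\theta^\rw}\varphi,1)$. Every episode starts at the origin $o$, where the actions $+,-,\star$ have features $e_1,e_2,e_3\in\R^4$ respectively. At any other state $s=(s^{(1)},s^{(2)})$, let $\varphi(s,a)=\one\{s^{(2)}>0\}e_4$. Take
\[
M_\theta=\begin{pmatrix}\theta_1&-\theta_1&0&\theta_3\\0&0&\theta_2&0\end{pmatrix},\qquad
\theta^\tp=(0,1,0),\qquad\theta^\rw=(0,0,1).
\]
Then $\bA=\operatorname{diag}(2,1,1)$, the mean rewards are $0$ or $1$, and the constants are as stated. At $o$, the actions $\pm$ have value $1/2$, while $\star$ has value $\Phi(1)>5/6$, with $\Phi$ the normal distribution function.

Suppose $\star$ has not yet been played at $o$. The loss $\cL^\tp_k$ then depends on $\theta_2$ only through the penalty, so the second coordinate of $\hat\theta^\tp_k$ is $0$. Under $\hat P_k$, all three actions thus reach $\{s^{(2)}>0\}$ with probability $1/2$. Their perturbed values are
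\[
\tilde\theta_1+\tilde\theta_3/2,\qquad-\tilde\theta_1+\tilde\theta_3/2,\qquad\tilde\theta_3/2.
\]
Almost surely $\tilde\theta_1\ne0$, so $\star$ is not chosen, and the second state differs from $o$. By induction $\star$ is never played at $o$, and every episode costs more than $1/3$.
\end{proof}

The model of~\cite{OBM} is written with $\psi\ge0$ and with Lebesgue measure on $\mathcal S$. Appendix~\ref{app:conventions} rewrites this example in that form.

\medskip\noindent\textbf{Where the original argument fails.} The proof of stochastic optimism in \cite[Appendix~B.2.1]{OBM} has two invalid steps. It drops $B$ when bounding the effect of the noise from below, although $B^\top X^\tp_{s,a}$ can vanish while $X^\tp_{s,a}$ does not. Part~(a) exploits this. It also uses $\sum_h(v^\top a_h)^2\le(v^\top\sum_ha_h)^2$ for feature vectors $a_h$, which fails for two opposite vectors. Part~(b) exploits that. The term $\|X_{s,a}\xi_k\|$ sees all of $X^\tp_{s,a}$ and cannot cancel.

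\section{Theoretical analysis: complete proof}

Let $\E_k$ denote expectation given everything that precedes the draw of $z_k$, including $s_1^k$. Within episode $k$, write $V^\pi=V_1^\pi(s_1^k)$. Let $\E^\pi$ and $\hat\E^\pi$ integrate only over a trajectory of $\pi$ from $s_1^k$, under $P$ and $\hat P_k$ respectively. Define
\[
\langle f\rangle^\pi=\hat\E^\pi\sum_{h=1}^Hf(s_h,a_h),\qquad
\tilde V_k=\langle\tilde r_k\rangle^{\pi_k}=\max_\pi\langle\tilde r_k\rangle^\pi.
\]
We split the regret of an episode as in~\cite{OBM}:
\[
\Delta_k=\underbrace{V^{\pi^\star}-\tilde V_k}_{\text{learning}}+\underbrace{\tilde V_k-V^{\pi_k}}_{\text{estimation}}.
\]
Both parts are controlled through the \emph{width} $w_k(s,a)=\|X_{s,a}\bar G_k^{-1/2}\|$. Condition~1 gives $G^i_{s,a}\preceq B_{\varphi,\bA}\bA$, and hence $w_k\le L$.

Besides elementary inequalities, we use four textbook facts.
\begin{itemize}
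\item \emph{Ville:} a nonnegative martingale of mean one ever exceeds $1/\delta$ with probability at most $\delta$.
\item \emph{Pinsker:} $|\E_Qf-\E_{Q'}f|\le H\sqrt{\KL(Q,Q')/2}$ when $0\le f\le H$.
\item \emph{Azuma--Hoeffding:} a sum of $K$ adapted variables in $[0,H]$ exceeds the sum of their conditional means by more than $H\sqrt{K\log(1/\delta)/2}$ with probability at most $\delta$.
\item \emph{Gaussian concentration:} $\Pr(\|z_k\|>\sqrt{2d}+t)\le e^{-t^2/2}$ for $t\ge0$.
\end{itemize}

\subsection{Concentration of the model}

Let $\cE_k$ be the event that $\|\hat\theta^i_k-\theta^i\|_{\bar G^i_k}\le\rho^i$ for both $i\in\{\tp,\rw\}$. It is determined before $z_k$ is drawn.

\begin{lemma}[Confidence]\label{lem:confidence}
With probability at least $1-2\delta$, all of $\cE_1,\dots,\cE_K$ hold.
\end{lemma}

\begin{proof}
Fix $i$. The likelihood ratio of $\theta$ to $\theta^i$ is a nonnegative martingale of mean one. So is its average over $\theta\sim\cN(0,(\eta\bA)^{-1})$, which before episode $k$ equals
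\[
N_k=e^{-\frac\eta2\|\theta^i\|_\bA^2}\,
\frac{\int e^{\cL^i_k(\theta^i)-\cL^i_k(\theta)}\,d\theta}{\int e^{-\frac\eta2\|\theta\|_\bA^2}\,d\theta}.
\]
By~\eqref{eq:derivatives}, $\alpha^i\bar G^i_k\preceq\nabla^2\cL^i_k\preceq e^{\gamma^i/d}\eta\bA$. Expanding both losses around the minimizer $\hat\theta^i_k$ gives
\[
\cL^i_k(\theta^i)-\cL^i_k(\theta)\ge\frac{\alpha^i}2\|\theta^i-\hat\theta^i_k\|^2_{\bar G^i_k}-e^{\gamma^i/d}\,\frac\eta2\|\theta-\hat\theta^i_k\|_\bA^2.
\]
The two resulting Gaussian integrals have ratio $e^{-\gamma^i/2}$. Therefore
\[
\alpha^i\|\theta^i-\hat\theta^i_k\|^2_{\bar G^i_k}\le\eta B_\bA^2+\gamma^i+2\log N_k,
\]
and Ville's inequality concludes.
\end{proof}

\begin{lemma}[Simulation]\label{lem:simulation}
On $\cE_k$, for all $(s,a)$ and all policies $\pi$,
\[
\KL\big(P(\cdot\mid s,a),\hat P_k(\cdot\mid s,a)\big)\le D\,w_k(s,a)^2
\qquad\text{and}\qquad
\big|\langle\hat r_k\rangle^\pi-V^\pi\big|\le c\,\langle w_k\rangle^\pi.
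\]
\end{lemma}

\begin{proof}
On $\cE_k$ we have $\|X^i_{s,a}(\hat\theta^i_k-\theta^i)\|\le\rho^iw_k(s,a)$. The divergence equals
$Z^\tp_{s,a}(\hat\theta^\tp_k)-Z^\tp_{s,a}(\theta^\tp)-\nabla Z^\tp_{s,a}(\theta^\tp)^\top(\hat\theta^\tp_k-\theta^\tp)$,
so Taylor's formula and~\eqref{eq:derivatives} give the first claim. Next, $\nabla_\theta r_\theta(s,a)=\operatorname{Var}^\theta_{s,a}(y^\rw)(X^\rw_{s,a})^\top/\|B\|$, so
\begin{equation}\label{eq:lipschitz}
|r_\theta(s,a)-r_{\theta'}(s,a)|\le\frac{\beta^\rw}{\|B\|}\,|X^\rw_{s,a}(\theta-\theta')|.
\end{equation}
Telescoping and the Bellman equation of the true MDP yield
\begin{align*}
\langle\hat r_k\rangle^\pi-V^\pi
&=\hat\E^\pi\sum_{h=1}^H\big[\hat r_k(s_h,a_h)+V^\pi_{h+1}(s_{h+1})-V^\pi_h(s_h)\big]\\
&=\hat\E^\pi\sum_{h=1}^H\big[(\hat r_k-\bar r)+(\hat P_k-P)V^\pi_{h+1}\big](s_h,a_h).
\end{align*}
Here $|\hat r_k-\bar r|\le\beta^\rw\rho^\rw w_k/\|B\|$ by~\eqref{eq:lipschitz}, and $|(\hat P_k-P)V^\pi_{h+1}|\le H\sqrt{D/2}\,w_k$ by Pinsker's inequality. These bounds add up to $c\,w_k$.
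\end{proof}

\subsection{Bounding the estimation error}

The quantity $\langle w_k\rangle^\pi$ refers to the estimated dynamics, whereas the Gram matrix grows along true trajectories. The next lemma passes from one to the other, and is the reason no clipping is needed.

\begin{lemma}[Change of measure]\label{lem:change}
For a policy $\pi$, let $U=\sum_{h=1}^Hw_k(s_h,a_h)^2$ and $u=\E^\pi\min\{1,U\}$. On $\cE_k$,
\[
\langle w_k\rangle^\pi\le2\sqrt{Hu}+2HL(1+D)u.
\]
\end{lemma}

\begin{proof}
Write $\omega_h=w_k(s_h,a_h)$. Let $\tau$ be the first $h$ with $\omega_1^2+\dots+\omega_h^2>1$, or $H+1$ if there is none. This is a stopping time, and both $\sum_{h<\tau}\omega_h^2$ and $\one\{\tau\le H\}$ are at most $\min\{1,U\}$. The variable
\[
F=\sum_{h<\tau}\omega_h+L(H+1-\tau)
\]
depends only on the stopped path $(s_1,\dots,s_\tau)$. It satisfies $\sum_{h\le H}\omega_h\le F\le HL$ and, by Cauchy--Schwarz, $\E^\pi F\le\sqrt{Hu}+HLu$.

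The likelihood ratio of the stopped path is $\Lambda=\prod_{h<\tau}\hat P_k(s_{h+1}\mid s_h,a_h)/P(s_{h+1}\mid s_h,a_h)$. The event $\{h<\tau\}$ is known before $s_{h+1}$ is drawn, so Lemma~\ref{lem:simulation} gives $-\E^\pi\log\Lambda\le D\,\E^\pi\sum_{h<\tau}\omega_h^2\le Du$. Put $f=F/(HL)\in[0,1]$. By Jensen's inequality and $e^{-f}\le1-f/2$,
\[
e^{-Du-\E^\pi f}\le\E^\pi[\Lambda e^{-f}]=\hat\E^\pi e^{-f}\le1-\tfrac12\hat\E^\pi f\le e^{-\frac12\hat\E^\pi f}.
\]
Hence $\langle w_k\rangle^\pi\le\hat\E^\pi F\le2\E^\pi F+2HLDu$.
\end{proof}

\begin{lemma}[Elliptical potential]\label{lem:elliptical}
Let $U_k=\sum_{h=1}^Hw_k(s^k_h,a^k_h)^2$ along the observed episode, and $u_k=\E_k\min\{1,U_k\}$. With probability at least $1-\delta$, $\sum_{k=1}^Ku_k\le\Gamma$.
\end{lemma}

\begin{proof}
The matrix $S=\bar G_k^{-1/2}(\bar G_{k+1}-\bar G_k)\bar G_k^{-1/2}$ is positive semidefinite with trace at least $U_k$. Thus
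\[
\frac{\det\bar G_k}{\det\bar G_{k+1}}=\frac1{\det(I+S)}\le\frac1{1+U_k}\le1-\tfrac12\min\{1,U_k\}.
\]
The conditional mean of this ratio is at most $e^{-u_k/2}$. Multiplying over $k$, we see that $e^{\sum_ku_k/2}\det\bar G_1/\det\bar G_{K+1}$ has mean at most one. Since $\alpha^i\le\beta^i$, we have $\bar G^i_{K+1}\preceq e^{\gamma^i/d}\bar G^i_1$, so $\det\bar G_{K+1}/\det\bar G_1\le e^{\gamma^\tp+\gamma^\rw}$. Markov's inequality concludes.
\end{proof}

The perturbation satisfies $\|X_{s,a}\xi_k\|\le\sqrt{\bar x}\,\|z_k\|\,w_k(s,a)$. On $\cE_k$, Lemma~\ref{lem:simulation} therefore gives
\begin{equation}\label{eq:pathwise}
\tilde V_k-V^{\pi_k}\le\big(c+\sqrt{\bar x}\max\{\|z_k\|,\zeta\}\big)\langle w_k\rangle^{\pi_k}
\le\kappa\langle w_k\rangle^{\pi_k}+\kappa HL(\|z_k\|-\zeta)^+,
\end{equation}
where we used $\sqrt{\bar x}\le\kappa$ and $w_k\le L$. By Gaussian concentration, $\E_k(\|z_k\|-\zeta)^+\le K^{-1}\int_0^\infty e^{-t^2/2}dt\le2/K$. Now apply Lemma~\ref{lem:change} to $\pi_k$, whose value of $u$ has conditional mean $u_k$. By concavity of the square root, on $\cE_k$,
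\begin{equation}\label{eq:estimation}
\E_k[\tilde V_k-V^{\pi_k}]\le2\kappa\sqrt{Hu_k}+2\kappa HL\big(1/K+(1+D)u_k\big).
\end{equation}

\subsection{Bounding the learning error}

\begin{lemma}[Optimism in expectation]\label{lem:optimism}
On $\cE_k$, $\E_k\tilde V_k\ge V^{\pi^\star}$.
\end{lemma}

\begin{proof}
Fix $(s,a)$ and let $v$ be a top left singular vector of $X_{s,a}\bar G_k^{-1/2}$, of unit length. Then $v^\top X_{s,a}\xi_k$ is conditionally $\cN(0,x_kw_k(s,a)^2)$. A standard normal variable has mean absolute value above $1/\sqrt2$, so
\[
\E_k\|X_{s,a}\xi_k\|\ge\sqrt{x_k/2}\;w_k(s,a)\ge c\,w_k(s,a).
\]
By Fubini's theorem and Lemma~\ref{lem:simulation},
\[
\E_k\tilde V_k\ge\E_k\langle\tilde r_k\rangle^{\pi^\star}\ge\langle\hat r_k\rangle^{\pi^\star}+c\langle w_k\rangle^{\pi^\star}\ge V^{\pi^\star}.\qedhere
\]
\end{proof}

\subsection{Combining the bounds}\label{sec:combine}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
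On $\cE_k$, Lemma~\ref{lem:optimism} shows that $\E_k\Delta_k$ is at most the right side of~\eqref{eq:estimation}. By Lemmas~\ref{lem:confidence} and~\ref{lem:elliptical} and Cauchy--Schwarz, with probability at least $1-3\delta$,
\[
\sum_{k=1}^K\E_k\Delta_k\le2\kappa\sqrt{HK\Gamma}+2\kappa HL\big(1+(1+D)\Gamma\big).
\]
Since $\Delta_k\in[0,H]$, the Azuma--Hoeffding inequality gives the stated bound.

For $x_k=\bar x=2c^2$ we have $\kappa=\tO(dH)$ and $D,\Gamma=\tO(d)$, so $\cR(K)=\tO(\sqrt{d^3H^3K}+d^3H^2)$. If $K\ge d^3H$, the first term dominates. Otherwise $\cR(K)\le HK\le\sqrt{d^3H^3K}$.
\end{proof}

\begin{remark}
With the deterministic reward $\tilde r_k=\hat r_k+c\,w_k$, Lemma~\ref{lem:simulation} bounds the learning error by $0$ and the estimation error by $2c\langle w_k\rangle^{\pi_k}$. The bound then holds with $\kappa=2c$ and reads $\tO(\sqrt{d^2H^3K}+d^{5/2}H^2)$.
\end{remark}

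\section{Related work: perturbed rewards and exponential families}

\textit{Bilinear exponential family of MDPs.} The closest work is~\cite{OBM}, from which we keep the model, the estimators and the regret decomposition. We know of no earlier correction or simplification of its proof. Chowdhury, Gopalan and Maillard~\cite{CGM} introduced the transition model and a confidence bound of the form of Lemma~\ref{lem:confidence}. Li et al.~\cite{Li} replace maximum likelihood by score matching.

\medskip\noindent\textit{Nonnegative perturbations.} Kitamura, Liu and Szepesv\'ari~\cite{KLS} take the absolute value of the noise in linear Thompson sampling, so that it acts as a confidence bonus in expectation and simplifies the analysis. Lemma~\ref{lem:optimism} is their observation, integrated along a trajectory. Earlier, Ash et al.~\cite{Ash} used maxima of absolute Gaussian perturbations as bonuses. In linear bandits the signed noise already works~\cite{AL}, whereas here it can fail. Wang and Li~\cite{WL} study randomized rewards in model-based RL through optimism with constant probability, following~\cite{Russo,Zanette}.

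\medskip\noindent\textit{Proof techniques.} Mixtures of likelihood ratios go back to Ville, Wald and Robbins~\cite{Robbins}. See~\cite{Clerico,Kirschner} for recent confidence bounds obtained in this way. Kakade et al.~\cite{Kakade} combine a stopping time with a truncated elliptical potential for Gaussian dynamics, and Lemmas~\ref{lem:change} and~\ref{lem:elliptical} are in that spirit. The Jensen step in Lemma~\ref{lem:change} is the Donsker--Varadhan inequality. Similar multiplicative changes of measure, in Hellinger distance, appear in~\cite{Foster}.

\section{Conclusion and future work}

Signed noise in the reward parameter does not guarantee exploration in the BEF of MDPs. Its nonnegative counterpart does, and five short lemmas give $\tO(\sqrt{d^3H^3K})$ regret without clipping. Our example with $p=1$ lets $B_{\varphi,\bA}$ grow like $\log K$. We leave open whether, for $p=1$, \old has a $\sqrt K$ bound with superpolynomial dependence on this constant.

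\appendix
\section*{Appendix}
The appendix concerns the original algorithm only. The proof of Theorem~\ref{thm:main} does not use it.

\section{Further counterexamples}

\subsection{Scalar features: proof of Proposition~\ref{prop:counter}(b)}\label{app:scalar}

\noindent\textbf{The instance.} Let $\mathcal S=\R$, $\mathcal A=\{+,-,\star\}$, $\psi(s)=s$ and $B=1$, with standard Gaussian reference measures. Every episode starts at $0$. Put $m=2\sqrt{\log K}$ and $\lambda=2\eta$, and take $K$ large enough that $m\ge1$ and $8m^2\ge\lambda$. Define $f(s,a)\in\R^3$ by
\begin{gather*}
f(0,\pm)=\pm4m\,e_1,\qquad f(0,\star)=4m\,e_2,\\
f(s,a)=-4m\,\one\{|s|\le m\}e_2+\one\{s\ge6m\}e_3\qquad(s\ne0).
\end{gather*}
Let $\varphi=(f^+,f^-)\in\R_+^6$ list the positive and negative parts of $f$, and let $A_j=(e_j^\top,-e_j^\top)$. Then $M_\theta\varphi=f^\top\theta$, $\bA=2I$ and $G^\tp_{s,a}=ff^\top$. Moreover $s'\sim\cN(f^\top\theta^\tp,1)$ and $r\sim\cN(f^\top\theta^\rw,1)$. With $\theta^\tp=(1,2,0)$ and $\theta^\rw=(0,0,1)$, the hypotheses hold with the stated constants.

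Let $\varepsilon=2\Phi(-m)\le2K^{-2}$. The mean reward is $\one\{s\ge6m\}$. Action $\star$ leads to $\cN(8m,1)$ and has value at least $1-\varepsilon$. The actions $\pm$ lead to $\cN(\pm4m,1)$ and have value at most $\varepsilon$.

Call an episode \emph{quiet} if its first action is $\pm$ and $|s_2\mp4m|<m$. A quiet episode costs at least $1-2\varepsilon$, and its second step has $f=0$. It suffices to show that all episodes are quiet with probability at least $3/4-o(1)$. Below, $\xi=(\xi_1,\xi_2,\xi_3)$ stands for the noise $\xi^\tp_k$ of the current episode.

\medskip\noindent\textbf{The first episode.} Both estimates are zero, so the three actions have the same estimated next-state law. Up to null ties, $\star$ is chosen exactly when $\xi_2>|\xi_1|$. This has probability $1/4$.

\medskip\noindent\textbf{Later episodes.} Suppose that the first $n=k-1\ge1$ episodes were quiet. Then $\bar G^\tp_k=\operatorname{diag}(\lambda+16m^2n,\lambda,\lambda)$, and the last two coordinates of both estimates vanish. The first coordinate of $\hat\theta^\tp_k$ is a ridge estimate and satisfies
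\[
4m\,(\hat\theta^\tp_k)_1=\frac{16m^2}{\lambda+16m^2n}\sum_{j=1}^n|s_2^j|\in[2m,5m].
\]
Put $Y=4m|\xi_2|+|\xi_3|$. Under $\hat P_k$, action $\star$ reaches $[-m,m]$ with probability $1-\varepsilon$. There its two perturbed rewards, $4m\xi_2$ and $-4m\xi_2$, cancel. Its perturbed value is therefore at most $\varepsilon Y$.

Under $\hat P_k$, each of the actions $\pm$ reaches a state with $f=0$ with probability at least $1-\varepsilon$. The better of the two thus has perturbed value at least $4m|\tilde\theta_1|-\varepsilon Y$. Consequently $\star$ can be chosen only if $|\tilde\theta_1|\le\varepsilon Y/(2m)$.

Given the past, $\tilde\theta_1$ is Gaussian with variance $\sigma^2=x_k/(\lambda+16m^2n)$ and is independent of $Y$. Its density is at most $1/(2\sigma)$, and $\E_kY\le5m\sqrt{x_k/\lambda}$. The conditional probability of choosing $\star$ is hence at most
\[
\frac{\varepsilon\,\E_kY}{2m\sigma}\le\frac52\,\varepsilon\sqrt{1+16m^2K/\lambda},
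\]
whatever the value of $x_k$. Summing over the first episode that is not quiet, we find that all episodes are quiet with probability at least
\[
\frac34-K\varepsilon\Big(1+\frac52\sqrt{1+16m^2K/\lambda}\Big)=\frac34-o(1).\tag*{$\square$}
\]

\subsection{Nonnegative features and Lebesgue measure}\label{app:conventions}

We rewrite example~(a) with $\psi\ge0$. For each Gaussian coordinate $t$ of the state, append a coordinate $v$ with uniform reference measure on $[0,1]$, which $\varphi$ ignores. Replace the feature $t$ by the pair $\sqrt2\,(t^++v,\,t^-+v)$. Replace each row $R$ of $M_\theta$, and of $B$, by the two rows $R/\sqrt2$ and $-R/\sqrt2$. This leaves $\psi^\top M_\theta\varphi$, $B^\top M_\theta\varphi$, $\|B\|$, $\bA$ and $G^\tp_{s,a}$ unchanged.

A unit linear form in the new pair equals $at+b(|t|+2v)$ with $a^2+b^2=1$. Under every parameter, $\operatorname{Var}t=1$, $\operatorname{Var}|t|\le1$, and $v$ is uniform and independent of $t$. The variance of the form thus lies between
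\[
\big((|a|-|b|)^+\big)^2+b^2/3\qquad\text{and}\qquad(|a|+|b|)^2+b^2/3.
\]
The two pairs are independent, so Assumption~\ref{ass} holds with universal constants. The proof of~(a) did not use the value of $\alpha^\tp$ and applies unchanged. Finally, labelling states by $\Phi(t)$ instead of $t$ turns the reference measure on $\mathcal S$ into Lebesgue measure on a unit cube.

\section{Regret of \old under stochastic optimism}\label{app:conditional}

Stochastic optimism is the only ingredient of the original rate that fails. The argument below is a variant of those in~\cite{AL,Russo}.

\begin{proposition}
Run \old with $x_k\le\bar x$ under Assumption~\ref{ass} and condition~1 of Theorem~\ref{thm:main}. Suppose that for every $k$, on $\cE_k$, we have $\E_k\one\{\tilde V_k\ge V^{\pi^\star}\}\ge\nu>0$. Then the bound of Theorem~\ref{thm:main} holds with $\kappa=c+3\zeta\sigma/\nu$, where $\sigma=\beta^\rw\sqrt{\bar x}/\|B\|$.
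\end{proposition}

\begin{proof}
Lemmas~\ref{lem:confidence}--\ref{lem:elliptical} do not depend on how policies are chosen. By~\eqref{eq:lipschitz} and $G^\rw_{s,a}\preceq G^\tp_{s,a}$, we have $|\tilde r_k-\hat r_k|\le\sigma\|z_k\|w_k$. Since $\E_k\|z_k\|\le\zeta$, every policy $\pi$ satisfies
\[
\E_k\tilde V_k\ge\langle\hat r_k\rangle^\pi-\sigma\zeta\langle w_k\rangle^\pi.
\]
This holds for all $\pi$ at once, so we may take $\pi=\pi_k$. We obtain $\tilde V_k-\E_k\tilde V_k\le\sigma(\|z_k\|+\zeta)\langle w_k\rangle^{\pi_k}$. On $\cE_k$ the optimism hypothesis then gives
\[
\nu\big(V^{\pi^\star}-\E_k\tilde V_k\big)\le\E_k\big(\tilde V_k-\E_k\tilde V_k\big)^+\le\sigma\,\E_k\big[(\|z_k\|+\zeta)\langle w_k\rangle^{\pi_k}\big].
\]
By Lemma~\ref{lem:simulation}, the estimation error is at most $(c+\sigma\|z_k\|)\langle w_k\rangle^{\pi_k}$. Adding the two errors,
\[
\E_k\Delta_k\le\E_k\Big[\Big(c+\frac{3\sigma}\nu\max\{\|z_k\|,\zeta\}\Big)\langle w_k\rangle^{\pi_k}\Big].
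\]
The integrand is the middle expression of~\eqref{eq:pathwise} with $3\sigma/\nu$ in place of $\sqrt{\bar x}$. So $\E_k\Delta_k$ is at most the right side of~\eqref{eq:estimation} with the new $\kappa$, and we conclude as in Section~\ref{sec:combine}.
\end{proof}

\end{document}
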